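# LEARNING WHOM TO ADMIT TO A QUEUE WHEN THE COST OF WAITING IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner admits individuals to a queue for treatment, and the benefit of treatment depends in an unknown way on how long they wait. In the dynamic allocation model of Adusumilli, Geiecke and Schilter, the known regret bound for this problem is the uniform error of a nonparametric regression. We determine the minimax regret up to constants, and find that it is governed by how long the queue can linger near one length. Let $\beta$ be the discount rate, $\kappa$ the fastest rate at which an admissible rule brings the queue to rest, and $s$ the smoothness of rewards in the wait. For logit rules and constant arrivals, the minimax regret is $n^{-1/2}$ if $2\beta>\kappa$, $(\log n)/\sqrt n$ if $2\beta=\kappa$, and $(\log n/n)^{(s+\beta/\kappa)/(2s+1)}$ otherwise. Under seasonal arrivals, the discount rate drops out of the exponent. When the level of demand is uncertain, the rate is $n^{-1/2}$ for every $\beta$. One estimator with one bandwidth attains all these rates. The lower bounds hold even if the planner knows that treatment helps and waiting hurts.

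## 1. Introduction

Suppose that a job center has more applicants than its caseworkers can serve. Each applicant is either turned away or placed on a waiting list, according to a rule based on her characteristics and the current wait. The center would like to choose this rule using a past trial in which both treatment and waiting time varied.

Adusumilli, Geiecke and Schilter (2019, henceforth AGS) provide a framework for such problems. They bound the regret by $\sqrt{v/n}$, where $v$ is a VC index, in all their examples except the queue. There the reward depends on the state. They expect only nonparametric rates in this case, and bound the regret by the uniform error in estimating the reward function (their Corollary 2).

However, a queue moves. Welfare averages the reward over all the waits that the queue passes through, and averages are easier to estimate than point values. We ask how much of the nonparametric cost this movement removes. The answer differs across the following situations.

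**Example 1.1. (Constant demand)** The queue starts empty and approaches a steady state. Discounting gives weight to the early period, when the queue is moving. Strong feedback shortens that period.

**Example 1.2. (Seasonal demand)** The rule is the same all year, and the queue rises and falls with the seasons. It never settles, but it slows down each time it turns. We say that it *stalls* if its speed vanishes at a peak or trough of demand.

**Example 1.3. (Rules that follow the calendar)** The planner may offset the seasons and hold the wait constant.

**Example 1.4. (Uncertain demand)** The planner averages welfare over a continuum of forecasts for the level of demand.

The table summarizes our results for a fixed policy class. The lower bounds require the class to be rich enough to move the resting, turning or stalling point over an interval.

| Setting | Minimax regret |
|---|---|
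| Constant demand, $2\beta>\kappa$ | $n^{-1/2}$ |
| Constant demand, $2\beta=\kappa$ | $(\log n)/\sqrt n$ |
| Constant demand, $2\beta<\kappa$ | $(\log n/n)^{(s+\beta/\kappa)/(2s+1)}$ |
| Seasonal demand, no stalls | $(\log n)/\sqrt n$ |
| Seasonal demand, stalls | $(\log n/n)^{(3s+1)/(6s+3)}$ |
| Rules that follow the calendar | $(\log n/n)^{s/(2s+1)}$ |
| Uncertain demand | $n^{-1/2}$ |

We also obtain the sharp dependence on $v$ in the first five rows. No smoothness in the covariates is needed. By comparison, with $k$ continuous covariates and joint smoothness $s$, the bound of AGS is $(\log n/n)^{s/(2s+k+1)}$.

For static problems, the $\sqrt{v/n}$ rate is due to Kitagawa and Tetenov (2018) and Athey and Wager (2021). Hu, Li and Wager (2026) allow rewards to depend on congestion in a finite-state system, and bound long-run regret in terms of the error in estimating conditional effects. They compete with the unrestricted optimum and learn the transitions, whereas we have a restricted class and a continuous state. Kennedy *et al* (2017), Kallus and Zhou (2018) and Kallus and Uehara (2020) smooth over continuous treatments, at nonparametric rates. Our scores are of the kind they use.

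A second related literature concerns linear functionals of a regression function (Donoho and Liu, 1991; Newey, 1994; Mou *et al*, 2023; Chen and Gao, 2026). It is known that a square-integrable weight permits root-$n$ estimation, and that a modulus of continuity gives the rate for any single known weight. It is also known that a projection estimator can be plugged into such functionals without undersmoothing (Newey, 1994; Bickel and Ritov, 2003). Our weights are occupation densities (Geman and Horowitz, 1980). What is new is the derivation of their singularities from the economics of the queue, sharp bounds that are uniform over rules that move these singularities, and matching lower bounds for regret.

## 2. An illustrative example: A linear admission rule

Let $z$ be the current wait. Individuals arrive at rate $\lambda>1$ and are served at rate 1. There are no covariates, and a fraction $q(z)$ of arrivals is admitted, where $\lambda q(z)-1=\kappa(a-z)$. Starting from an empty queue, $z_t=a(1-e^{-\kappa t})$. If $r(z)$ is the benefit of treatment after a wait $z$, welfare is

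$$\int_0^\infty e^{-\beta t}\lambda q(z_t)r(z_t)\,dt=\frac{\lambda}{\kappa a^{\gamma}}\int_0^a(a-z)^{\gamma-1}q(z)r(z)\,dz,\qquad \gamma=\beta/\kappa .$$

The weight $(a-z)^{\gamma-1}$ is square integrable exactly when $2\beta>\kappa$.

The following informal argument suggests the rates. Waits at distance about $l$ from $a$ carry weight $l^\gamma$, and about $nl$ observations are informative about them. They contribute an error of $l^{\gamma-1/2}/\sqrt n$. Large scales therefore dominate if $\gamma>1/2$, and small scales dominate if $\gamma<1/2$. At $\gamma=1/2$, about $\log n$ scales contribute equally to the variance. The planner must also compare many values of $a$, which costs a further factor of $\sqrt{\log n}$.

## 3. General setup

The wait $z$ lies in $[0,\bar z]$, and covariates have distribution $F$. The arrival rate $\lambda(t)$ is known and continuous, with infimum $\underline\lambda>1$ and supremum $\bar\lambda<\infty$. A rule $\pi\in\Pi$ admits an individual with probability $\pi(x,z)$. Her potential outcome is $Y(1,z)$ if she is treated after a wait $z$, and $Y(0)$ if she is not treated. Define

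$$r(x,z)=E[Y(1,z)-Y(0)\mid X=x],\qquad q_\pi(z)=\int\pi(x,z)\,dF,\qquad \bar r_\pi(z)=\int r(x,z)\pi(x,z)\,dF.$$

For a discount rate $\beta>0$, the path of the queue and the welfare are

$$\dot z_t=\lambda(t)q_\pi(z_t)-1,\quad z_0=0,\qquad h_\pi=\int_0^\infty e^{-\beta t}\lambda(t)\bar r_\pi(z_t)\,dt. \tag{3.1}$$

This is the integrated value function of AGS at the initial state, obtained by solving their PDE $\beta h-(\lambda q_\pi-1)\partial_zh-\partial_th-\lambda\bar r_\pi=0$ along its characteristic. The regret of $\pi$ is $\sup_{\pi'\in\Pi}h_{\pi'}-h_\pi$.

**Assumption 1.** *(i) Each $\pi(x,\cdot)$ is nonincreasing and $M$-Lipschitz.*

*(ii) The class $\mathcal I=\{\pi(\cdot,z):\pi\in\Pi,\ z\in[0,\bar z]\}$ is VC-subgraph with index at most $v$, where $1\le v\le\sqrt n$.*

*(iii) For all $\pi$, $\underline\lambda q_\pi(0)\ge1+1/M$ and $\bar\lambda q_\pi(\bar z)\le1$.*

Part (iii) says that the program is oversubscribed and that the wait never exceeds $\bar z$.

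**Assumption 2.** *(i) The data $(X_i,W_i,Z_i,Y_i)_{i\le n}$ are iid with $X\sim F$ and $Y=WY(1,Z)+(1-W)Y(0)\in[-M,M]$. Given $X$, the treatment $W$, the assigned wait $Z$ and the collection of potential outcomes are mutually independent.*

*(ii) The propensity score $p(x)\in[1/M,1-1/M]$ and the density $f(z|x)\in[1/M,M]$ of $Z$ on $[0,\bar z]$ are known.*

*(iii) For some $s\ge1$ and all $x$, $r(x,\cdot)$ has $s$-Hölder norm at most $M$ (Lipschitz norm if $s=1$).*

The wait is irrelevant for controls, so the analyst may simulate it for them. Section 6.3 allows $p$ and $f$ to be estimated.

By *minimax regret* we mean the smallest worst-case expected regret of a data-dependent choice from $\Pi$, where the worst case is over outcome distributions satisfying Assumption 2. Our estimator does not use $F$, while our lower bounds allow $F$ to be known.

The constants $C$, $c$ and $n_0$ may depend on $\beta$, $\bar z$, $\lambda(\cdot)$ and the constants in the assumptions, but not on $n$, $v$ or the integer $d$ introduced below. We take $n\ge n_0$ throughout, and impose the usual measurability conditions on $\Pi$.

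### 3.1. The sample problem

Set $D_n=v+\log n$. Choose a dyadic fraction $b$ of $\bar z$ with

$$b\asymp(D_n/n)^{1/(2s+1)}.$$

Let $K(z,y)=\sum_k\varphi_k(z)\varphi_k(y)$, where the $\varphi_k$ are sufficiently regular scaling functions on $[0,\bar z]$ at resolution $b$ (Cohen, Daubechies and Vial, 1993). We use the following properties.

- The $\varphi_k$ are orthonormal, there are $\bar z/b$ of them, and their span contains the polynomials of degree less than $s$.
- Each is supported in an interval of length $Cb$, and each point lies in at most $C$ supports.
- They satisfy $|\varphi_k|\le Cb^{-1/2}$ and $|\varphi_k'|\le Cb^{-3/2}$.

Define the scores

$$\Gamma_i=\frac{Y_i}{f(Z_i|X_i)}\Big(\frac{W_i}{p(X_i)}-\frac{1-W_i}{1-p(X_i)}\Big),$$

and let

$$\hat q_\pi(z)=\frac1n\sum_i\pi(X_i,z),\qquad \hat r_\pi(z)=\frac1n\sum_i\Gamma_iK(z,Z_i)\pi(X_i,z).$$

Extend both functions beyond $[0,\bar z]$ by their endpoint values. Substituting them in (3.1) gives a sample path $\hat z_t$ and a sample welfare $\hat h_\pi$. The estimated rule $\hat\pi$ maximizes $\hat h_\pi$ over $\Pi$, to within $1/n$. This is the procedure of AGS with a particular estimate of the rewards.

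## 4. Statistical properties

The *discounted occupation density* $w_\pi$ is defined by requiring, for all bounded measurable $\psi$,

$$\int\psi(z)w_\pi(z)\,dz=\int_0^\infty e^{-\beta t}\lambda(t)\psi(z_t)\,dt.$$

For $\gamma\in(0,1)$, call $u$ a *$\gamma$-cusp* if it vanishes outside an open subinterval of $[0,\bar z]$, is locally Lipschitz on that interval, and satisfies almost everywhere on it

$$|u(z)|\le|z-a|^{\gamma-1},\qquad|u'(z)|\le|z-a|^{\gamma-2}.$$

Here $a$, the *tip*, is one of the endpoints of the interval.

**Assumption 3.** *(Dwell exponent $\gamma$) Every $w_\pi$ exists and equals $\sum_k\alpha_ku_k$ almost everywhere, where the $u_k$ are $\gamma$-cusps and $\sum_k|\alpha_k|\le M_1$.*

Section 5 derives $\gamma$ from the primitives. Define

$$\rho_n(\gamma,v)=\begin{cases}\sqrt{v/n}&\text{if }\gamma>1/2,\\[2pt] \sqrt{(v+\log n)(\log n)/n}&\text{if }\gamma=1/2,\\[2pt] \big((v+\log n)/n\big)^{(s+\gamma)/(2s+1)}&\text{if }\gamma<1/2.\end{cases}$$

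**Theorem 1.** *Suppose that Assumptions 1-3 hold. Then $E\sup_{\pi\in\Pi}|\hat h_\pi-h_\pi|\le C\rho_n(\gamma,v)$. Consequently, the expected regret of $\hat\pi$ is at most $C\rho_n(\gamma,v)$.*

The bandwidth does not depend on $\gamma$, so the planner need not know which regime she is in.

For a lower bound, the planner must have a real choice over where the queue lingers. To capture the role of $v$, she must also have a choice over whom to admit. Let $d\ge0$ be an integer. If $d=0$, let $F$ be arbitrary and let $\Sigma$ consist of the constant function 1. If $d\ge1$, let $F$ be uniform on $2d$ points labelled $\pm1,\dots,\pm d$, and let $\Sigma$ be the set of sign functions with $\sigma(-x)=-\sigma(x)$.

**Assumption 4.** *(Movable cusps) There is an interval $A\subseteq[1/M_1,\bar z]$ of length $1/M_1$ such that, for each $a\in A$ and $\sigma\in\Sigma$, some $\pi\in\Pi$ satisfies*

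$$w_\pi(z)\int\sigma(x)\pi(x,z)\,dF\ge M_1^{-1}(a-z)^{\gamma-1}\quad\text{for almost all }z\in(a-1/M_1,a).$$

**Theorem 2.** *Suppose that Assumptions 1, 3 and 4 hold with the same $\gamma$, and that $d+1\le\sqrt n$. Then the minimax regret is at least $c\rho_n(\gamma,d+1)$. This remains true if $r$ is known to be positive and strictly decreasing in $z$.*

For fixed $v$, the case $d=0$ already matches Theorem 1. The hard rewards then do not depend on $x$, so assuming a multiplicative cost of waiting would not improve the rate.

The dependence on $v$ is also sharp. Call a rule *blind* if it ignores $x$. Take any family of blind rules $q(z)\in[c,1-c]$ satisfying Assumptions 1, 3 and 4 with $d=0$; Section 5 supplies such families for every $\gamma$. Under the uniform $F$ above, the rules $q+\sigma q(1-q)$, $\sigma\in\Sigma$, generate the same paths as $q$. They satisfy Assumptions 1, 3 and 4 with $v\le2d+1$.

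Finally, Appendix A.2 shows that the minimax regret is at least $c/\sqrt n$ whenever two rules have different weights $w_\pi q_\pi$.

## 5. The dwell exponent of a queue

### 5.1. Constant demand

**Theorem 3.** *Suppose that $\lambda$ is constant, that Assumption 1 holds, and that for some $\kappa>0$ every path satisfies*

$$\dot z_{t'}\ge M_2^{-1}e^{-\kappa(t'-t)}\dot z_t\qquad(t'\ge t). \tag{5.1}$$

*Then Assumption 3 holds for each $\gamma\in(0,1)$ with $\gamma\le\beta/\kappa$.*

By Grönwall's inequality, (5.1) always holds with $\kappa=\lambda M$. For the soft-max rules used by AGS, the best $\kappa$ is explicit. Let $\Lambda$ be the logistic function and let $x$ include a constant. A *logit rule* is

$$\pi(x,z)=\Lambda(\theta_1^\intercal x-z\,\theta_2^\intercal x),\qquad|\theta_1^\intercal x|\le M,\quad 1/M\le\theta_2^\intercal x\le L\quad\text{for all }x.$$

Thus $L$ bounds the fall in the log-odds of admission per unit of waiting time.

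**Corollary 1.** *Let $\lambda$ be constant. Let $\Pi$ be a fixed class of logit rules that satisfies Assumption 1 and contains $\Lambda(\theta-Lz)$ for all $\theta$ in a nondegenerate interval. Put $\kappa=L(1-1/\lambda)$. Then the minimax regret is of exact order*

$$n^{-1/2}\ \text{ if }2\beta>\kappa,\qquad\frac{\log n}{\sqrt n}\ \text{ if }2\beta=\kappa,\qquad\Big(\frac{\log n}n\Big)^{\frac{s+\beta/\kappa}{2s+1}}\ \text{ if }2\beta<\kappa,$$

*and $\hat\pi$ attains it.*

Here $1-1/\lambda$ is the long-run fraction of applicants who are turned away. If this fraction is one half and $\beta=0.1$ per year, root-$n$ regret requires the log-odds to fall by less than $0.4$ per year of waiting. Tight control of the queue therefore has a statistical cost.

### 5.2. Seasonal demand

Call $\lambda$ *seasonal* if it is periodic and twice continuously differentiable, with $\lambda''\ne0$ wherever $\lambda'=0$. Say that a rule *halts at level $a$ at time $t_1$* if $z_{t_1}=a=\max_{t\le t_1}z_t$ and $\dot z_{t_1}=0$.

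**Theorem 4.** *Suppose that $\lambda$ is seasonal and Assumption 1 holds. Then, for every $\beta>0$:*

*(i) Assumption 3 holds with $\gamma=1/3$.*

*(ii) It holds with $\gamma=1/2$ if every path has $|\dot z_t|\ge1/M_2$ at all times $t\ge 0$ with $\lambda'(t)=0$.*

*(iii) Suppose that for each $a$ in a nondegenerate interval, some rule halts at level $a$ at a time $t_1\le M_2$. Then Assumption 4 holds with $d=0$ and $\gamma=1/2$. If these times also satisfy $\lambda'(t_1)=0$, it holds with $\gamma=1/3$.*

Both cases occur among logit rules.

**Corollary 2.** *Let $\lambda$ be seasonal with one peak and one trough per period, and let $\bar z$ and $M$ be large enough. There are one-parameter families of blind logit rules whose minimax regrets are, for every $\beta>0$, of exact order*

$$\frac{\log n}{\sqrt n}\qquad\text{and}\qquad\Big(\frac{\log n}n\Big)^{\frac{3s+1}{6s+3}}.$$

*The second rate is also exact for every fixed class that satisfies Assumption 1 and contains the second family.*

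For Lipschitz rewards, the second exponent is $4/9$. Under constant demand, the exponent tends to $1/3$ as $\beta\to0$. So seasonality helps a patient planner, while it can deprive an impatient one of the root-$n$ rate.

## 6. Extensions

In Sections 6.1 and 6.2, rules $\pi(x,z,t)$ may depend continuously on time. We maintain Assumption 2. We require the class of all sections $\pi(\cdot,\cdot,t)$ to satisfy Assumption 1(i)-(ii), and all population paths to stay in $[0,\bar z]$.

### 6.1. Rules that follow the calendar

**Proposition 1.** *The expected regret of $\hat\pi$ is at most $C(D_n/n)^{s/(2s+1)}$. Suppose further that, for each $a$ in a nondegenerate interval, some rule keeps $z_t=a$ throughout a subinterval of $[0,M_2]$ of length $1/M_2$. Then the minimax regret is at least $c(\log n/n)^{s/(2s+1)}$.*

### 6.2. Uncertain demand

Let the arrival rate be $\xi\lambda(t)$. The forecast $\xi$ lies in a compact interval of positive numbers, on which it has a Lipschitz density $p_\xi$. As in AGS, welfare is the average of $h_\pi$ over $\xi$, and $\hat\pi$ maximizes the average of $\hat h_\pi$.

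**Proposition 2.** *Suppose that $q_\pi\ge1/M$, and that $\partial_zq_\pi$ and $\partial_z^2q_\pi$ are continuous and bounded by $M$. Then, for every $\beta>0$, the expected regret of $\hat\pi$ is at most $C\sqrt{v/n}$.*

The reason is that a planner who does not know demand cannot hold the queue at a chosen length.

### 6.3. Observational data

Let $\mu_1(x,z)$ and $\mu_0(x)$ be the conditional means of the potential outcomes. Let $\tilde\mu_1,\tilde\mu_0,\tilde p,\tilde f$ be estimates from an independent sample. Suppose that $|\tilde\mu_1|,|\tilde\mu_0|\le M$, and that $\tilde p$, $\tilde f$ and $\tilde r=\tilde\mu_1-\tilde\mu_0$ obey the bounds in Assumption 2. In $\hat r_\pi$, replace $\Gamma_iK(z,Z_i)$ by the doubly robust score

$$\tilde r(X_i,z)+\tilde\Gamma_iK(z,Z_i),\qquad\tilde\Gamma=\frac1{\tilde f}\Big(\frac{W(Y-\tilde\mu_1)}{\tilde p}-\frac{(1-W)(Y-\tilde\mu_0)}{1-\tilde p}\Big).$$

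**Proposition 3.** *Conditionally on the auxiliary sample, all the preceding upper bounds hold with the additional term $C\sup_z\int|\varepsilon(x,z)|\,dF$, where*

$$\varepsilon=\Big(\frac{pf}{\tilde p\tilde f}-1\Big)(\mu_1-\tilde\mu_1)-\Big(\frac{(1-p)f}{(1-\tilde p)\tilde f}-1\Big)(\mu_0-\tilde\mu_0).$$

## 7. Conclusion

When the benefit of treatment depends on the wait, the difficulty of choosing an admission rule is set by how long the queue can linger near one length. We have computed this dwell exponent under constant and seasonal demand, and the minimax regret that it implies.

Our results concern the fluid model, an oversubscribed program, and rules that are Lipschitz in the wait. They do not cover deterministic eligibility rules or servers that are sometimes idle. With finitely many arrivals, the random fluctuations of the queue provide additional smoothing, whose effect on regret we leave open.

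## Appendix A. Proofs of main results

Let $P$ be the law of one observation and $\mathbb P_n$ the empirical measure. Say that a class $\mathcal F$ with envelope $U$ has *complexity* $V\ge1$ if its covering numbers satisfy

$$\log\mathcal N(\epsilon\|U\|_{Q,2},\mathcal F,L^2(Q))\le CV\epsilon^{-3/2}$$

for all $\epsilon\in(0,1]$ and all probability measures $Q$. Complexities add under products of classes, and are unchanged under multiplication by a fixed function. We need three classes with envelope 1.

- The class $\mathcal I$ has entropy at most $Cv\log(e/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). So it has complexity $v$.
- The class $\Pi$, as functions of $(x,z)$, has complexity $v$. To see this, cut $[0,\bar z]$ into $C/\epsilon$ intervals, freeze $z$ on each, and cover $\mathcal I$ under the conditional law of $x$ given each interval. The entropy is at most $Cv\epsilon^{-1}\log(e/\epsilon)$.
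- The class $\mathcal B_T$ of functions of $z$ bounded by 1, with total variation at most $T\ge1$, has entropy at most $CT/\epsilon$. This follows from the bound $C/\epsilon$ for bounded monotone functions (*ibid.*, Theorem 2.7.5). So it has complexity $T$.

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_N$ have complexity $V$, with envelopes bounded by $R$ in $L^2(P)$ and by $B$ uniformly. Let $S_j=\sup_{\zeta\in\mathcal F_j}|(\mathbb P_n-P)\zeta|$. Then*

$$\big(E\max_jS_j^2\big)^{1/2}\le CR\sqrt{(V+\log N)/n}+CB\log(2N)/n.$$

*Proof.* The entropy integral bound (*ibid.*, Theorem 2.14.1) gives $ES_j\le CR\sqrt{V/n}$. By Bousquet (2002), $S_j\le2ES_j+CR\sqrt{y/n}+CBy/n$ with probability at least $1-e^{-y}$. Take a union bound and integrate over $y$. □

### A.1. Proof of Theorem 1

We also write $K$ for the orthogonal projection with kernel $K$, acting on the variable $z$. Put $r_x=r(x,\cdot)$ and $\nu_\pi=\hat r_\pi-E\hat r_\pi$. Assumption 2 gives $E[\Gamma\psi(X,Z)]=\iint r\psi\,dz\,dF$ for bounded $\psi$. Hence

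$$E\hat r_\pi(z)=\int(Kr_x)(z)\,\pi(x,z)\,dF.$$

We will use $\sqrt{D_n/n}\asymp b^{s+1/2}$ and $\log(1/b)\asymp\log n$. The next two lemmas require only Assumptions 1(i)-(ii) and 2.

**Lemma 2.** *In root mean square, (a) $\sup_{\pi,z}|\hat q_\pi-q_\pi|$ is at most $C\sqrt{v/n}$; (b) $\sup_{\pi,z}|\hat r_\pi-\bar r_\pi|$ is at most $Cb^s$; and (c) $\sup_\pi\mathrm{Lip}(\hat r_\pi)$ is at most $C$.*

*Proof.* Part (a) is Lemma 1 applied to $\mathcal I$.

Let $\Xi$ be the supremum of $|(\mathbb P_n-P)\zeta|$ over the functions $\zeta=\Gamma\varphi_k(Z)\phi(X)$ and $\zeta=|\Gamma\varphi_k(Z)|$, for all $k$ and $\phi\in\mathcal I$. Lemma 1, with $R\le C$, $B\le Cb^{-1/2}$ and $N\le C/b$, gives $(E\Xi^2)^{1/2}\le Cb^{s+1/2}$. We have $|\nu_\pi|\le Cb^{-1/2}\Xi$. Taylor's theorem and polynomial reproduction give $|Kr_x-r_x|\le Cb^s$. This proves (b).

For (c), let $H(z,\phi)=\mathbb P_n[\Gamma K(z,Z)\phi(X)]$, so that $\hat r_\pi(z)=H(z,\pi(\cdot,z))$. Since $K$ reproduces constants, $(Kr_x)'(z)=\int\partial_zK(z,y)\{r_x(y)-r_x(z)\}\,dy$, which is bounded by $C$. Hence $|\partial_zH|\le C+Cb^{-3/2}\Xi$. Moreover,

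$$|H(z,\phi)-H(z,\phi')|\le\|\phi-\phi'\|_\infty\,\mathbb P_n|\Gamma K(z,Z)|\le\|\phi-\phi'\|_\infty(C+Cb^{-1/2}\Xi).$$

The claim follows from Assumption 1(i) and $b^{s-1}\le C$. □

**Lemma 3.** *With the supremum taken over all $\pi\in\Pi$ and all $\gamma$-cusps $u$,*

$$E\sup\Big|\int u\,(\hat r_\pi-\bar r_\pi)\,dz\Big|\le C\rho_n(\gamma,v).$$

*Proof.* In all three regimes, $b^{s+\gamma}\le C\rho_n(\gamma,v)$. Let $\delta(z)$ be the distance to the tip of $u$. The part of $u$ with $\delta\le b$ has $L^1$ norm at most $b^\gamma/\gamma$. By Lemma 2(b), it contributes $Cb^{s+\gamma}$. It remains to treat $u^\circ=u\,\mathbb I\{\delta>b\}$.

*Bias.* For each $x$, the function $\zeta=u^\circ\pi(x,\cdot)$ has total variation at most $Cb^{\gamma-1}$. Now $|\zeta-K\zeta|(z)$ is at most $C$ times the variation of $\zeta$ on $[z-Cb,z+Cb]$, so $\|\zeta-K\zeta\|_1\le Cb^\gamma$. Since $K$ is an orthogonal projection,

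$$\Big|\int\zeta\,(Kr_x-r_x)\Big|=\Big|\int(\zeta-K\zeta)(Kr_x-r_x)\Big|\le Cb^{s+\gamma}.$$

Integrating over $x$ bounds the bias.

*Noise.* Let $U_1,\dots,U_N\ge0$ be functions of $z$ with $\|U_j\|_2\le R$ and $\|U_j\|_\infty\le B$. We claim that

$$E\max_j\sup_{\psi\in\mathcal B_T,\ \pi\in\Pi}\Big|\int U_j\psi\,\nu_\pi\Big|\le CR\sqrt{\frac{v+T+\log N}n}+\frac{CB\log(2N)}n. \tag{A.1}$$

The integral equals $(\mathbb P_n-P)[\Gamma\,(K\zeta)(X,Z)]$ with $\zeta=U_j\psi\pi$. These functions $\zeta$ have complexity $v+T$ and envelope $U_j$. Let $C_K=\sup_y\int|K(z,y)|\,dz$. By Cauchy-Schwarz, any $\zeta$ satisfies

$$(K\zeta)^2(x,y)\le C_K\int|K(z,y)|\,\zeta^2(x,z)\,dz.$$

Thus $\tilde U_j(y)=(C_K\int|K(z,y)|U_j^2(z)\,dz)^{1/2}$ is an envelope for the functions $K\zeta$.

Given a measure $Q$ on $(x,y)$, let $Q'$ be the $(x,z)$-marginal of the finite measure $C_K|K(z,y)|\,dz\,Q(dx,dy)$. Then $\|K\zeta\|_{Q,2}\le\|\zeta\|_{Q',2}$ for every $\zeta$, and $\|\tilde U_j\|_{Q,2}=\|U_j\|_{Q',2}$. So applying $K$ preserves complexity. Finally, $|\Gamma|\tilde U_j$ is bounded by $CR$ in $L^2(P)$ and by $CB$ uniformly. Lemma 1 now gives (A.1).

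Suppose that $\gamma\ne1/2$. Split $u^\circ$ over the shells $l<\delta\le2l$, for $l=b,2b,\dots,\bar z/2$. Each piece has the form $l^{\gamma-1}\mathbb I_I\psi$, where $\psi\in\mathcal B_3$ and $I$ is one of at most $\bar z/l$ grid intervals of length $2l$. By (A.1), the total contribution is at most

$$C\sum_l\Big\{l^{\gamma-1/2}\sqrt{\frac{v+\log(\bar z/l)}n}+l^{\gamma-1}\frac{\log n}n\Big\}.$$

The second terms sum to at most $Cb^{2s+\gamma}$. The first terms sum to at most $C\sqrt{v/n}$ if $\gamma>1/2$, and to at most $Cb^{s+\gamma}$ if $\gamma<1/2$.

Suppose that $\gamma=1/2$. Summing over shells would lose a factor, so we treat them together. Let $U_j(z)=(b+|z-jb|)^{-1/2}$ for $0\le j\le\bar z/b$, and choose $jb$ within $b$ of the tip. Where $\delta>b$, we have $\delta\le b+|z-jb|\le3\delta$. Hence $\psi=u^\circ/(\sqrt3\,U_j)$ is bounded by 1 and satisfies $|\psi'|\le C/\delta$ on its supporting interval. So $\psi\in\mathcal B_T$ with $T\le C\log n$. Applying (A.1) with $R^2\le C\log n$ and $B=b^{-1/2}$ gives the bound $C\sqrt{D_n(\log n)/n}$. □

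To prove the theorem, write

$$\hat h_\pi-h_\pi=\int_0^\infty e^{-\beta t}\lambda(t)(\hat r_\pi-\bar r_\pi)(z_t)\,dt+\int_0^\infty e^{-\beta t}\lambda(t)\{\hat r_\pi(\hat z_t)-\hat r_\pi(z_t)\}\,dt. \tag{A.2}$$

The first term is $\int w_\pi(\hat r_\pi-\bar r_\pi)\,dz$. By Assumption 3 and Lemma 3, its expected supremum is at most $C\rho_n(\gamma,v)$.

Since $\hat q_\pi$ is nonincreasing, $\frac d{dt}|\hat z_t-z_t|\le\bar\lambda\sup_z|\hat q_\pi-q_\pi|$ almost everywhere. The second term is therefore at most $\bar\lambda^2\beta^{-2}\,\mathrm{Lip}(\hat r_\pi)\sup_z|\hat q_\pi-q_\pi|$ in absolute value. By Lemma 2 and Cauchy-Schwarz, its expected supremum is at most $C\sqrt{v/n}\le C\rho_n(\gamma,v)$.

Finally, the regret of $\hat\pi$ is at most $2\sup_\pi|\hat h_\pi-h_\pi|+1/n$. □

### A.2. Proof of Theorem 2

*A reward under which all rules tie.* Let $r_0(z)=c_0e^{-\beta z}$, with $c_0\le1/4$ small enough that the Hölder norm of $r_0$ is at most $M/2$. Since $\lambda q_\pi(z_t)=1+\dot z_t$, every rule has welfare

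$$c_0\int_0^\infty e^{-\beta(t+z_t)}(1+\dot z_t)\,dt=c_0/\beta.$$

This is an instance of potential-based reward shaping (Ng, Harada and Russell, 1999).

*Perturbations.* Fix a smooth nonzero function $\chi$ with values in $[0,1]$ and support in $(1/2,1)$. For $\alpha>0$ and integers $J,k\ge1$ with $2^J\ge2M_1$, let

$$\psi(y)=\alpha\sum_{j=J}^{J+k-1}2^{j\gamma}\chi(2^jy).$$

Choose $N=\lfloor2^J/M_1\rfloor$ points $a_m\in A$ spaced $2^{-J}$ apart. The functions $\psi_m(z)=\psi(a_m-z)$ have disjoint supports. Under hypothesis $(m,\sigma)$, let $Y(0)=0$ and let $Y(1,z)\in\{-1,1\}$ have conditional mean $r_0(z)+\sigma(x)\psi_m(z)$. Then $h_\pi=c_0/\beta+H_\pi(m,\sigma)$, where

$$H_\pi(m,\sigma)=\iint\sigma(x)\pi(x,z)\psi_m(z)w_\pi(z)\,dz\,dF.$$

By Assumption 4, $\sup_\pi H_\pi(m,\sigma)\ge G$, where $G=\alpha kM_1^{-1}\int\chi(y)y^{\gamma-1}dy$.

*No rule does well under many hypotheses.* Assumption 3 implies $\int_Ew_\pi\le C|E|^\gamma$ for every Borel set $E$. Let $B_m=\int\psi_mw_\pi$. Applying this bound at each scale $j$, first to one bump and then to the union of the $N$ bumps, gives

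$$B_m\le C\alpha k\le CG,\qquad\sum_mB_m\le C\alpha\sum_j2^{j\gamma}(N2^{-j})^\gamma\le CGN^\gamma.$$

Draw $(m,\sigma)$ uniformly. The event $H_\pi\ge G/2$ requires $B_m\ge G/2$, which has probability at most $CN^{\gamma-1}$. If $d\ge1$, then given $m$, $H_\pi$ is a sum of $d$ independent signs with coefficients of size at most $B_m/(2d)$. Hoeffding's inequality gives a further factor $e^{-cd}$. Hence there are constants $J_0$ and $c_1>0$ such that, for $J\ge J_0$,

$$p_0:=\sup_\pi\Pr(H_\pi\ge G/2)\quad\text{satisfies}\quad\log(1/p_0)\ge3+c_1(J+d).$$

*Choice of parameters.* Let $D'=d+1+\log n$, and let $\epsilon$ be a small constant.

- If $\gamma>1/2$, take $J=J_0$, $k=1$ and $\alpha=\epsilon\sqrt{(d+1)/n}$.
- If $\gamma=1/2$, take $J=k=\lfloor(\log_2n)/(8s+4)\rfloor$ and $\alpha=\epsilon\sqrt{D'/(nJ)}$.
- If $\gamma<1/2$, take $2^{-J}\asymp(D'/n)^{1/(2s+1)}$, $k=1$ and $\alpha=\epsilon2^{-J(s+\gamma)}$.

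In each case $J\ge J_0$ for $n\ge n_0$, and $G\ge c\epsilon\rho_n(\gamma,d+1)$. The Hölder norm of $\psi$ is at most $C\alpha2^{(J+k)(s+\gamma)}\le C\epsilon$; the second case uses $D'\le2\sqrt n$. Since $s\ge1$, for small $\epsilon$ every perturbed reward satisfies Assumption 2(iii), lies in $(0,1/2]$, and is strictly decreasing in $z$.

The Kullback-Leibler divergence of the sample under $(m,\sigma)$ from the sample under $r_0$ is at most

$$Cn\|\psi\|_2^2\le Cn\alpha^2\sum_j2^{j(2\gamma-1)}\le C\epsilon^2(J+d).$$

For small $\epsilon$, this is at most $c_1(J+d)/2$.

*Conclusion.* We use the generalized Fano argument (Chen, Guntuboyina and Zhang, 2016). Let $\tilde\pi$ be any estimated rule and $\mathcal E=\{H_{\tilde\pi}(m,\sigma)\ge G/2\}$. Let $\mathbb P$ be the joint law of $(m,\sigma)$ and the data. Let $\mathbb Q$ be the law under which the data are instead generated from $r_0$, independently of $(m,\sigma)$. Then $\mathbb Q(\mathcal E)\le p_0$. The data processing inequality gives

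$$\mathbb P(\mathcal E)\log(1/p_0)\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2\le c_1(J+d)/2+\log2.$$

So $\mathbb P(\mathcal E)\le1/2$, and the average regret is at least $G/4$. □

*The root-$n$ floor.* Suppose that two rules have different weights $w_\pi q_\pi$. Choose a smooth $\psi$ whose integrals against the two weights differ. Under the rewards $r_0\pm\epsilon\psi/\sqrt n$, the two regrets of any rule sum to at least $c\epsilon/\sqrt n$. The divergence between the two samples is at most $C\epsilon^2$. Le Cam's two-point argument gives the lower bound $c/\sqrt n$. The same argument applies to the forecast-averaged weights in Section 6.2.

### A.3. Proofs of Theorem 3 and Corollary 1

Increasing $\kappa$ preserves (5.1), so we may take $\gamma=\beta/\kappa$. Let $g(z)=\lambda q_\pi(z)-1$ and $g_t=g(z_t)$. Then $g_0\ge1/M$, and $g_t>0$ for all $t$ because $g$ is Lipschitz. At $z=z_t$,

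$$w_\pi=\lambda e^{-\beta t}/g_t,\qquad|w_\pi'|=w_\pi\,|\beta+g'|/g_t\le Cw_\pi/g_t. \tag{A.3}$$

Put $R_t=e^{\kappa t}g_t/g_0$ and $t_k=\inf\{t:R_t\ge2^k\}$ for $k\ge0$. These times start at $t_0=0$, tend to infinity, and may be infinite. By (5.1), $2^k/M_2\le R_t\le2^{k+1}$ on $[t_k,t_{k+1})$.

Let $a_k$ be the limit of $z_t$ as $t\uparrow t_{k+1}$. For $t\in[t_k,t_{k+1})$,

$$a_k-z_t=\int_t^{t_{k+1}}g_{t'}\,dt'\le2^{k+1}g_0e^{-\kappa t}/\kappa\le2M_2\,g_t/\kappa.$$

Since $e^{-\beta t}=\{g_t/(g_0R_t)\}^\gamma$, it follows that

$$w_\pi(z_t)\le C2^{-k\gamma}g_t^{\gamma-1}\le C2^{-k\gamma}(a_k-z_t)^{\gamma-1}.$$

By (A.3), we also have $|w_\pi'(z_t)|\le C2^{-k\gamma}(a_k-z_t)^{\gamma-2}$. So the $k$-th piece of $w_\pi$ is $C2^{-k\gamma}$ times a $\gamma$-cusp, and these coefficients are summable. This proves Theorem 3. □

For logit rules, $-g'=\lambda\int\theta_2^\intercal x\,\pi(1-\pi)\,dF$ lies in $[c,C]$, and $|g''|\le C$. The path therefore converges exponentially fast to the zero $a$ of $g$, and

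$$\log(g_{t'}/g_t)=\int_t^{t'}g'(z_\tau)\,d\tau=g'(a)(t'-t)+O(1),$$

uniformly in $\pi$, $t$ and $t'$. Since $q_\pi(a)=1/\lambda$, Jensen's inequality gives

$$-g'(a)\le\lambda L\,q_\pi(a)\{1-q_\pi(a)\}=L(1-1/\lambda)=\kappa.$$

This proves (5.1).

Equality holds for the blind rules $\Lambda(\theta-Lz)$. For them, $a-z_t\asymp g_t\asymp e^{-\kappa t}$, so $w_\pi q_\pi\asymp(a-z)^{\beta/\kappa-1}$ on $(0,a)$. The steady state $a=\{\theta-\Lambda^{-1}(1/\lambda)\}/L$ ranges over an interval.

If $2\beta\le\kappa$, apply Theorems 1 and 2 with $\gamma=\beta/\kappa$. Otherwise, apply Theorem 1 with $\gamma=\min(\beta/\kappa,3/4)$, together with the root-$n$ floor. This proves Corollary 1. □

### A.4. Proofs of Theorem 4 and Corollary 2

The speed $g_t=\dot z_t$ is Lipschitz in $t$. We have $q_\pi(z_t)=(1+g_t)/\lambda(t)$ and $|\frac d{dt}q_\pi(z_t)|\le M|g_t|$. Hence, almost everywhere,

$$\dot g=\lambda'/\lambda+\eta g\quad\text{for some measurable }\eta\text{ with }|\eta|\le C.$$

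Cut the time axis at the critical points of $\lambda$ and at the midpoints between consecutive ones. Each piece lies on one side of its nearest critical point $t^*$. Inside the piece, $\lambda'$ has constant sign and $|\lambda'(t)|\asymp|t-t^*|$.

Let $\tilde g=g\exp(-\int\eta)$, where the integral runs from the start of the piece. Then $|\tilde g|\asymp|g|$, and $\tilde g$ is strictly monotone with $|\dot{\tilde g}|\asymp|t-t^*|$. Cut once more at the zero of $\tilde g$, if there is one. On each resulting interval, both $z_t$ and $|\tilde g_t|$ are strictly monotone.

Fix such an interval, and let $t_1$ be the endpoint at which $|\tilde g|$ is smallest. Write

$$\tau=|t-t_1|,\qquad\delta=|z_t-z_{t_1}|,\qquad\Delta=\max(|t-t^*|,|t_1-t^*|)\ge\tau.$$

Integrating $\dot{\tilde g}$ gives the first inequality below. Monotonicity of $|\tilde g|$ gives the second, and the equation for $\dot g$ then gives the third:

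$$|g_t|\ge c\tau\Delta,\qquad\delta\le C\tau|g_t|,\qquad|\dot g_t|\le C(\Delta+|g_t|)\le C|g_t|/\tau. \tag{A.4}$$

The interval contributes $u(z_t)=e^{-\beta t}\lambda(t)/|g_t|$ to $w_\pi$. By (A.4), $|u'/u|\le C/(\tau|g_t|)\le C/\delta$.

*Part (i).* Since $|g_t|\ge c\tau^2$, we have $\delta\le C|g_t|^{3/2}$. Hence $u\le Ce^{-\beta t_1}\delta^{-2/3}$, and $u$ is $Ce^{-\beta t_1}$ times a $(1/3)$-cusp. The number of intervals per period is bounded, so the coefficients are summable.

*Part (ii).* The hypothesis and the Lipschitz continuity of $g$ give $|g_t|+|t-t^*|\ge c_2>0$. This is automatic on the first piece if its $t^*$ is negative. If $|g_t|\ge c_2/2$, then $\delta\le\bar z\le Cg_t^2$. Otherwise $\Delta\ge c_2/2$, and (A.4) again gives $\delta\le Cg_t^2$. So $u$ is $Ce^{-\beta t_1}$ times a $(1/2)$-cusp.

*Part (iii).* Now let $t_1$ be the halting time, and let $C_g$ be a Lipschitz constant for $g$. Suppose that $t<t_1$ and $g_t>0$. Then $t+g_t/C_g\le t_1$, and the queue rises by at least $g_t^2/(2C_g)$ between times $t$ and $t+g_t/C_g$. Hence $g_t^2\le2C_g(a-z_t)$.

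All but finitely many levels in $(0,a)$ are crossed at such a time, and $\lambda q_\pi\ge1$ at the crossing. Thus $w_\pi q_\pi\ge e^{-\beta M_2}/g_t\ge c(a-z)^{-1/2}$.

If $\lambda'(t_1)=0$, then $g_t\asymp(t_1-t)^2$ on the piece ending at $t_1$. So $a-z_t\asymp(t_1-t)^3$, and $w_\pi q_\pi\ge c(a-z)^{-2/3}$ on an interval of fixed length below $a$. This proves Theorem 4. □

For Corollary 2, let $t^*>0$ be the first trough. Define $\bar y>\underline y$ by $\Lambda(\bar y)=1/\underline\lambda$ and $\Lambda(\underline y)=1/\bar\lambda$.

*A family that stalls.* For $\ell\in[1,2]$, solve

$$\zeta'(\tau)=\lambda(t^*-\tau)\Lambda(\bar y+\ell\zeta(\tau))-1,\qquad\zeta(0)=0.$$

The solution is increasing, and positive for $\tau>0$. By comparison of solutions, $a(\ell)=\zeta(t^*)$ is continuous and strictly increasing. Put $\theta(\ell)=\bar y+\ell a(\ell)$. The rule $\Lambda(\theta(\ell)-\ell z)$ has path $z_t=a(\ell)-\zeta(t^*-t)$ on $[0,t^*]$, so it halts at level $a(\ell)$ at time $t^*$. By Theorem 4(i) and (iii), Assumptions 3 and 4 hold with $\gamma=1/3$. They continue to hold for any larger class satisfying Assumption 1.

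*A family that does not stall.* Take the rules $\Lambda(\theta-z)$, with $\theta$ in a nondegenerate compact subinterval of $(\bar y,\theta(1))$. The index $y_t=\theta-z_t$ solves $\dot y=1-\lambda(t)\Lambda(y)$. Solutions do not cross, so $y_{t^*}<\bar y$.

The constants $\bar y$ and $\underline y$ are a super- and a sub-solution, strictly so except at isolated times. Hence $y_t>\underline y$ for all $t$. Moreover, the flow from one critical time to the next maps $[\underline y,\bar y]$ into a compact subset of its interior. By periodicity, there are only two such flows.

Therefore $y_t$ is uniformly separated from $\bar y$ at troughs and from $\underline y$ at peaks. This is the hypothesis of Theorem 4(ii). Since $\dot z_0>0>\dot z_{t^*}$, each rule halts before $t^*$ at the level $\max_{t\le t^*}z_t$. This level is continuous and strictly increasing in $\theta$. So Assumptions 3 and 4 hold with $\gamma=1/2$.

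Both families satisfy Assumption 1 when $\bar z$ and $M$ are large. Theorems 1 and 2 now give Corollary 2. □

## Appendix B. Proofs for Section 6

For rules that depend on time, Lemmas 2 and 3 apply to the class of sections. The bound $C\sqrt{v/n}$ for the second term of (A.2) is unchanged, and is uniform in $\xi$.

**Proof of Proposition 1.** Lemma 2(b) bounds the first term of (A.2) by $Cb^s$, which gives the upper bound.

For the lower bound, repeat Appendix A.2 with $\gamma=d=0$ and the third choice of parameters. Shift the bumps so that they attain their maxima at levels where the queue can be held. Holding the queue there gains at least $G=c\alpha$. For any rule, the numbers $B_m=\int e^{-\beta t}\lambda(t)\psi_m(z_t)\,dt$ sum to at most $C\alpha$. So $p_0\le C/N$, and the rest of the argument is unchanged. □

**Proof of Proposition 2.** Write $q=q_\pi$, $y=\partial_\xi z_t$ and $y_2=\partial_\xi^2z_t$. Both derivatives vanish at $t=0$, and

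$$\dot y=\lambda q+\xi\lambda q_zy,\qquad\dot y_2=2\lambda q_zy+\xi\lambda q_{zz}y^2+\xi\lambda q_zy_2.$$

Let $l=\min(t,1)$. Since $q\ge1/M$ and $-M\le q_z\le0$, we obtain $cl\le y\le Ct$ and $|y_2|\le C(1+t)^3$.

For fixed $t>0$, the image of the measure $\xi p_\xi(\xi)\,d\xi$ under $\xi\mapsto z_t$ therefore has density $u_t=\xi p_\xi/y$. It is supported on an interval of length at most $\min(Ct,\bar z)\le Cl$. On that interval, $|u_t|\le C/l$ and $|u_t'|\le C(1+t)^3/l^2$. Thus $u_t$ is $C(1+t)^3l^{-3/4}$ times a $(3/4)$-cusp.

Averaged over $\xi$, the first term of (A.2) equals

$$\int_0^\infty e^{-\beta t}\lambda(t)\int u_t(z)\,(\hat r_\pi-\bar r_\pi)(z,t)\,dz\,dt.$$

The function $e^{-\beta t}(1+t)^3l^{-3/4}$ is integrable. By Lemma 3, the expected supremum of the display is at most $C\sqrt{v/n}$. □

**Proof of Proposition 3.** Direct calculation gives $E[\tilde\Gamma\psi(X,Z)]=\iint(r-\tilde r+\varepsilon)\psi\,dz\,dF$. Subtract from $\hat r_\pi$ the nonrandom function $\int(K\varepsilon)(x,z)\pi(x,z)\,dF$. This changes $\hat h_\pi$ by at most $C\sup_z\int|\varepsilon|\,dF$.

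What remains has two parts. The first is $\mathbb P_n[\tilde r(X,z)\pi(X,z)]$, which is $C$-Lipschitz in $z$. The functions $\tilde r(\cdot,z)$ have uniform covering number at most $C/\epsilon$. By Lemma 1, the expected uniform deviation of this part from its mean is therefore at most $C\sqrt{v/n}$.

The second part has mean $\int K(r-\tilde r)(x,z)\,\pi(x,z)\,dF$, and its noise is $\nu_\pi$ with the bounded score $\tilde\Gamma$ in place of $\Gamma$. The proofs of Lemmas 2 and 3 apply to it with $r-\tilde r$ in place of $r$. Adding the two parts in (A.2) completes the proof. □
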